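# When Can Offline Value Iteration Reuse Its Trajectories?

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline value iteration with kernels or overparameterized networks is commonly analyzed after splitting the episodes into $H$ folds, one per timestep. We ask whether the split is needed. For pessimistic value iteration, the answer depends on what the behavior policy remembers. Suppose there are $K$ episodes and the effective dimension is bounded, while the feature dimension and the number of actions are arbitrary.

If the episodes are i.i.d. and the behavior policy is Markov, reusing all of them at every step keeps the rate $\tilde{\mathcal O}(K^{-1/2})$. If the episodes are i.i.d. but the behavior policy remembers the current episode, this rate is lost. With the confidence parameter that works under splitting, the sub-optimality can be $K^{-\epsilon}$ at horizon $\mathcal O(\log(1/\epsilon))$. No confidence parameter guarantees an exponent better than $3/8$, while a polynomially inflated one achieves $1/3$. If the behavior policy remembers earlier episodes, no confidence parameter gives a vanishing bound.

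## 1 Introduction

In offline reinforcement learning (RL), a learner must produce a good policy from $K$ previously logged episodes. Value iteration does this by $H$ regressions, run backward in time. The regression at step $h$ evaluates an estimate $\hat V_{h+1}$ at the logged next states, and those same states were used to fit $\hat V_{h+1}$.

This dependence is usually handled in one of two ways. The first is uniform convergence over all functions that $\hat V_{h+1}$ could be. It pays for the feature dimension [JYW21; XZS+22], or for covering numbers of kernel classes over the whole domain [YJW+20; Vak24]. The second is to give each timestep its own episodes [JYW21; NTA23]. The resulting bounds involve only the effective dimension of the logged data.

Our starting point is [LMC], which analyzes Langevin posterior sampling for offline RL. Its neural algorithm splits the data because uniform convergence is vacuous for wide networks. The pseudo-code of its neural lower-confidence-bound (LCB) baseline, however, uses every episode at every step. This leaves open whether the split prevents a real failure or only simplifies a proof. We answer the question for LCB value iteration with general features, which includes the linearized (neural tangent) form of that baseline.

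**Summary of Contributions and Results.** In this summary the horizon and the effective dimension (Definition 2) are constants. With splitting, the rate is $\tilde{\mathcal O}(K^{-1/2})$ in all three settings below.

- **No memory.** For i.i.d. episodes from a Markov policy, the split is unnecessary: the rate without it is $\tilde{\mathcal O}(K^{-1/2})$ (Theorem 1). To our knowledge, this is the first guarantee without splitting that is free of the feature dimension, the number of actions, and covering numbers.
- **Memory within an episode.** The split is necessary although the episodes are i.i.d. The best worst-case exponent lies between $1/3$ (Theorem 2) and $3/8$ (Theorem 3). Under the usual tuning it is arbitrarily close to $0$. This is our main result.
- **Memory across episodes.** Under the adaptive data model of [LMC], every tuning can have constant sub-optimality, with only three distinct logged feature vectors per step (Theorem 4).

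Several ideas come from other fields. Description-length bounds, and the failure of generalization to compose, are themes of adaptive data analysis [DFH+15; NSS+18]. Convex functions that memorize a sample appear in stochastic convex optimization [Fel16]. The hash in Theorem 3 is the graph coloring of zero-error source coding [Wit76]. The proof of Theorem 2 is related to chained information bounds [AAV18].

## 2 Preliminaries

### 2.1 Episodic Markov Decision Processes

We consider an MDP with horizon $H$, finitely many states, and a finite action set at each state. Its transitions are $P_h$ and its mean rewards are $r_h$. Observed rewards lie in $[0,1]$. We write $x=(s,a)$ and $\mathbb B_hV=r_h+P_hV$. The sub-optimality against a comparator $\pi$ is $\mathrm{SubOpt}_\pi(\hat\pi)=\mathbb E[V_1^\pi(s_1)-V_1^{\hat\pi}(s_1)]$.

**Data collection.** The data are $K$ episodes $(x_h^k,r_h^k,s_{h+1}^k)_{h\in[H]}$. We distinguish three kinds of behavior policy $\mu$.

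- *Markov:* the episodes are i.i.d., and $a_h\sim\mu_h(\cdot|s_h)$.
- *History-dependent:* the episodes are i.i.d., and $a_h$ may depend on the past of its own episode.
- *Adaptive:* episode $k$ follows a Markov policy that may depend on episodes $1,\dots,k-1$.

Let $d_h^\mu$ be the occupancy measure averaged over episodes, and let $C_\pi=\max_{h,x}d_h^\pi(x)/d_h^\mu(x)$.

**Additional Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|y\|_A=\sqrt{y^TAy}$. The symbol $\lesssim$ hides absolute constants, and $\mathrm{clip}_h$ truncates to $[0,H-h+1]$.

### 2.2 Value Function Approximation

**Definition 1** (Kernel MDP). *There are known features $\phi_h(x)\in\mathbb R^d$ with $\|\phi_h(x)\|\le2$, where $d$ is arbitrary, such that*
$$r_h(x)=\langle\phi_h(x),w_h\rangle,\qquad P_h(s'|x)=\langle\phi_h(x),\nu_h(s')\rangle .$$
*For some $B\ge1$, we have $\|w_h\|\le B$ and $\|\sum_s\nu_h(s)v(s)\|\le B\|v\|_\infty$ for all $v$.*

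Thus for $0\le V\le H-1$ we have $\mathbb B_hV=\langle\phi_h,\theta_h(V)\rangle$ with $\|\theta_h(V)\|\le BH$. Write $\phi_h^k=\phi_h(x_h^k)$ and set
$$\Lambda_h=I+\sum_k\phi_h^k(\phi_h^k)^T,\qquad\Sigma_h=\mathbb E\Lambda_h .$$

**Definition 2** (Effective dimensions). *Let $\tilde d=\max_h\ln\det\Lambda_h/\ln(1+K)$. For i.i.d. episodes, let $D$ be the least number $\geq 1$ such that $\|\phi_h^k\|^2_{\Sigma_h^{-1}}\le D/K$ almost surely, for all $h$.*

The quantity $\tilde d$ is the effective dimension used in [LMC]. The quantity $D$ is its maximal-leverage version [Bac13]. By Jensen's inequality and $\ln\sigma\le(1-1/\sigma)(1+\ln\sigma)$, we have $\mathbb E\ln\det\Lambda_h\le D(1+\ln(1+4K))$. Our upper bounds use $D$. In our i.i.d. lower bound, both quantities are bounded.

## 3 Pessimistic Value Iteration with and without Splitting

We study the algorithm of [JYW21] with unit regularization and confidence parameter $\beta\ge0$.

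---
**Algorithm 1** PEVI($\beta$) without splitting

1. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, run lines 2–4.
2. $\hat\theta_h=\Lambda_h^{-1}\sum_{k=1}^K\phi_h^k\,(r_h^k+\hat V_{h+1}(s_{h+1}^k))$.
3. $\hat Q_h=\mathrm{clip}_h(\langle\phi_h,\hat\theta_h\rangle-\beta\|\phi_h\|_{\Lambda_h^{-1}})$.
4. $\hat V_h(s)=\max_a\hat Q_h(s,a)$. The policy $\hat\pi_h$ is greedy, with ties broken by a fixed order.

---

We call the expression inside $\mathrm{clip}_h$ the *index* of an action. The split version uses a different fold of $K/H$ episodes at each step. With $\beta=\tilde{\mathcal O}(H(B+\tilde d^{1/2}))$, it has the rate $K^{-1/2}$ [JYW21]. Analogous bounds for randomized algorithms are proved in [NTA23; LMC].

## 4 Theoretical Analysis of Trajectory Reuse

Throughout, $\hat\pi$ is the output of Algorithm 1, $\delta\in(0,1/2)$, and $c$ is a sufficiently large absolute constant.

### 4.1 Guarantees

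**Theorem 1.** *Let the behavior policy be Markov, let $\iota=\ln(2BHK/\delta)$, and let $\beta\ge cHB^2D\iota^{3/2}$. With probability at least $1-\delta$, every $\pi$ with $C_\pi<\infty$ satisfies*
$$\mathrm{SubOpt}_\pi(\hat\pi)\le3H\beta\sqrt{D/K}.\tag{1}$$

**Theorem 2.** *Let the behavior policy be history-dependent, let $\iota=H\ln(2HK/\delta)$, and let $\beta\ge cH(B+\iota^2D^{1/3}K^{1/6})$. With probability at least $1-\delta$, (1) holds for every $\pi$ with $C_\pi<\infty$.*

**Interpretation.** The two rates are $K^{-1/2}$ and $K^{-1/3}$. Theorem 1 matches splitting in $K$, although not in $B$ and $D$. It holds because a small effective dimension makes the dynamics forgetful, so later steps know little about $s_{h+1}^k$. A behavior policy with memory can carry that information forward in its actions.

### 4.2 Lower Bounds

**Theorem 3.** *For every $\epsilon\in(0,1/8)$ there is $H=\mathcal O(\log(1/\epsilon))$ with the following property. For every choice $\beta=\beta(K)\ge0$, there are kernel MDPs of horizon at most $H$, history-dependent behavior policies, and comparators $\pi$, with*
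$$B\le3,\qquad D=\mathcal O(H),\qquad\tilde d=\mathcal O(1),\qquad C_\pi\le5,$$
*such that, with probability tending to one as $K\to\infty$,*
$$\mathrm{SubOpt}_\pi(\hat\pi)\ge\tfrac12K^{-3/8-\epsilon}.$$
*If $\beta\le K^{1/8-\epsilon}$, the lower bound improves to $K^{-\epsilon}(1+\beta)^{-3}$.*

On these instances a polylogarithmic $\beta$ gives $\tilde{\mathcal O}(K^{-1/2})$ with splitting, and $\tilde\Omega(K^{-\epsilon})$ without it.

**Mechanism.** The following sketch ignores logarithms. Suppose that $\hat V_{h+1}$ contains an arbitrary function of the dataset, at a tiny amplitude $\rho$.

- This function can be aligned with the noise of the regression at step $h$. It then writes an $m$-bit hash of the dataset into $\hat\theta_h$, at amplitude $\rho\sqrt{K/m}$.
- The vector $\hat\theta_h$ also holds a faint trace of each episode. The traces separate datasets that differ in at least $m$ episodes, with margin $m/K$. The hash separates the others.
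- A maximum over actions therefore recovers the dataset. The confidence penalty reduces the amplitude by a factor $\beta$.

Optimizing $m$ gives the recursion $\rho\mapsto\rho^{2/3}/\beta$, whose fixed point is $\beta^{-3}$. This exceeds the confidence width $\beta/\sqrt K$ when $\beta<K^{1/8}$.

**Theorem 4.** *For every $\beta=\beta(K)\ge0$, there are kernel MDPs with $H\le2$ and $B\le2$, adaptive behavior policies that log at most three distinct feature vectors per step, and comparators with $C_\pi\le5$, such that $\mathrm{SubOpt}_\pi(\hat\pi)\ge1/100$ with probability tending to one.*

## 5 Conclusion and Discussion

**Conclusion.** Independent episodes and a small effective dimension do not make trajectory reuse safe. Reuse keeps the $K^{-1/2}$ rate for memoryless behavior policies, and either kind of memory can destroy that rate.

**Scope.** Our results concern the LCB form of pessimism with unit regularization. They do not cover the sampled form in [LMC]. The hard instances use designed features and exponentially many actions. They rule out analyses that see the kernel only through its effective dimension, but not analyses tailored to the ReLU tangent kernel.

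**Remaining gap.** We have not determined the best exponent for history-dependent policies, which lies in $[1/3,3/8]$. The proof of Theorem 2 uses only that the value is Lipschitz in the regression vector. Before truncation it is also convex, and this may be what closes the gap.

## References

- [AAV18] Asadi, Abbe, Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS 2018.
- [Bac13] Bach. Sharp analysis of low-rank kernel matrix approximations. COLT 2013.
- [BKZ20] Bousquet, Klochkov, Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT 2020.
- [DFH+15] Dwork, Feldman, Hardt, Pitassi, Reingold, Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS 2015.
- [Fel16] Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS 2016.
- [HKZ12] Hsu, Kakade, Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.
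- [JYW21] Jin, Yang, Wang. Is pessimism provably efficient for offline RL? arXiv:2012.15085.
- [LMC] Posterior sampling via Langevin Monte Carlo for offline reinforcement learning. Manuscript.
- [NSS+18] Nissim, Smith, Steinke, Stemmer, Ullman. The limits of post-selection generalization. NeurIPS 2018.
- [NTA23] Nguyen-Tang, Arora. VIPeR: provably efficient algorithm for offline RL with neural function approximation. ICLR 2023.
- [Oli10] Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. Electron. Commun. Probab., 2010.
- [Vak24] Vakili. Open problem: order optimal regret bounds for kernel-based reinforcement learning. COLT 2024.
- [Wit76] Witsenhausen. The zero-error side information problem and chromatic numbers. IEEE Trans. Inf. Theory, 1976.
- [XZS+22] Xiong, Zhong, Shi, Shen, Wang, Zhang. Nearly minimax optimal offline reinforcement learning with linear function approximation. arXiv:2205.15512.
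- [YJW+20] Yang, Jin, Wang, Wang, Jordan. On function approximation in reinforcement learning: optimism in the face of large state spaces. arXiv:2011.04622.

# Appendices

## Appendix A  Preliminaries and Supporting Lemmas

### A.1 Known Results

**Lemma A.1** ([JYW21, Theorem 4.2]). *Suppose $|\langle\phi_h,\hat\theta_h\rangle-\mathbb B_h\hat V_{h+1}|\le\beta\|\phi_h\|_{\Lambda_h^{-1}}$ everywhere, for all $h$. Then $\mathrm{SubOpt}_\pi(\hat\pi)\le2\beta\sum_h\mathbb E_\pi\|\phi_h(x_h)\|_{\Lambda_h^{-1}}$.*

This is stated there for an optimal $\pi$, but the proof does not use optimality.

**Lemma A.2** ([HKZ12]). *Let $y_k$ be fixed vectors and $M=\sum_ky_ky_k^T$. Let $\xi_k$ be independent and centered, with $|\xi_k|\le a$. With probability at least $1-e^{-t}$,*
$$\Big\|\sum_ky_k\xi_k\Big\|\le a\big(\sqrt{\mathrm{tr}M}+\sqrt{2t\|M\|}\big).$$

**Lemma A.3** ([Oli10]). *Let $y_1,\dots,y_n$ be i.i.d. with $\|y_k\|^2\le\ell$ and $n\|\mathbb Ey_1y_1^T\|\le v$. With probability at least $1-(2n)^2e^{-t}$,*
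$$\Big\|\sum_k(y_ky_k^T-\mathbb Ey_ky_k^T)\Big\|\lesssim\sqrt{v\ell t}+\ell t .$$

**Lemma A.4** ([BKZ20, Theorem 4]). *Let $g_1,\dots,g_K$ be functions of $K$ independent variables. Suppose that $|g_k|\le a$, that $g_k$ has mean zero given all variables but the $k$-th, and that changing one of those other variables changes $g_k$ by at most $\gamma$. Then for $p\ge2$,*
$$\Big\|\sum_kg_k\Big\|_{L_p}\lesssim pK\gamma\lceil\log_2K\rceil+a\sqrt{pK}.$$

### A.2 A Lipschitz Representation of the Value Estimate

Assume i.i.d. episodes, and define
$$u_h=\Sigma_h^{-1/2}\phi_h,\qquad G_h=\Sigma_h^{-1/2}\Lambda_h\Sigma_h^{-1/2},\qquad\Pi_h=I-\Sigma_h^{-1}=K\,\mathbb E\,u_h^k(u_h^k)^T.$$
Then $\|u_h^k\|^2\le D/K$, $\mathrm{tr}\,\Pi_h\le D$, and $\sum_ku_h^k(u_h^k)^T\preceq G_h$.

Let $L_{h,j}$ project onto the eigenvectors of $\Pi_h$ with eigenvalue at most $4^{-j}$. Thus $L_{h,0}=I$, and $I-L_{h,j}$ has rank at most $4^jD$. For $T\subseteq[K]$, put
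$$Z_{h,T}(V)=\sum_{k\in T}u_h^k\big(r_h^k+V(s_{h+1}^k)-\mathbb B_hV(x_h^k)\big),\qquad Z_h=Z_{h,[K]},$$
$$z_h=\Pi_h\Sigma_h^{1/2}\theta_h(\hat V_{h+1})+Z_h(\hat V_{h+1}),$$
$$F_h(z)(s)=\mathrm{clip}_h\max_{a:\ \beta\|u_h(s,a)\|\le2H}\big(\langle u_h(s,a),z\rangle-\beta\|u_h(s,a)\|\big).$$
An empty maximum is $0$. The map $F_h$ is deterministic, and it is $(2H/\beta)$-Lipschitz into the supremum norm.

Let $\eta=c_1\sqrt{D\iota/K}$ for a large constant $c_1$. By Lemma A.3, $\|G_h-I\|\le\eta$ except with probability $e^{-C\iota}$, where $C$ can be any prescribed constant. We may assume $\eta\le1/4$, since otherwise the right side of (1) exceeds $H$ in both theorems. Define the event
$$\mathcal E_h=\big\{\|G_h-I\|\le\eta,\ \ \|Z_h(\hat V_{h+1})\|+BH\le\beta/8\big\}.$$

**Lemma A.5.** *On $\mathcal E_h$, we have $\|\hat V_h-F_h(z_h)\|_\infty\le3H\eta$. On $\bigcap_h\mathcal E_h$, (1) holds for all $\pi$ with $C_\pi<\infty$.*

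*Proof.* Drop the subscript $h$. Let $\theta=\theta_h(\hat V_{h+1})$ and $e=Z(\hat V_{h+1})-\Sigma^{-1/2}\theta$, so that $\|e\|\le\beta/8$. We have
$$\Sigma^{1/2}\hat\theta=\Sigma^{1/2}\theta+G^{-1}e,\qquad z=\Sigma^{1/2}\theta+e,\qquad\big|\|\phi\|_{\Lambda^{-1}}-\|u\|\big|\le\eta\|u\|.$$
Hence $|\langle\phi,\hat\theta-\theta\rangle|\le\beta\|u\|/6\le\beta\|\phi\|_{\Lambda^{-1}}$. A policy with $C_\pi<\infty$ visits only pairs with $\|u\|^2\le D/K$. So Lemma A.1 gives (1).

An action with $\beta\|u\|>2H$ has index at most $H+(\frac16-\frac34)\beta\|u\|<0$. For any other action, the index differs from $\langle u,z\rangle-\beta\|u\|$ by at most $(2H/\beta)(\eta\beta/6)+2H\eta\le3H\eta$. $\square$

## Appendix B  Proof of Theorem 1

In this appendix each probabilistic estimate fails with probability at most $\delta/(20H)$.

### B.1 Preparation

Fix $h<H$ and define $g_V(x,s'')=\mathbb E[V(s_{h+1})\mid x_h=x,\ s_{h+2}=s'']$. The next lemma says that knowing $s_{h+2}^k$ is of little use for overfitting $s_{h+1}^k$.

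**Lemma B.1.** *With high probability,*
$$\sup_{0\le V\le H}\Big\|\sum_ku_h^k\big(g_V(x_h^k,s_{h+2}^k)-P_hV(x_h^k)\big)\Big\|\lesssim HB^2D\iota .$$

*Proof.* Let $R_h=I-L_{h,1}$, which has rank at most $4D$. On the range of $L_{h,1}$ we have $\Sigma_h\preceq\frac43I$. So logged features satisfy $\|(I-R_h)\phi_h\|\le\tau:=2\sqrt{D/K}$. Also, Definition 1 gives $\sum_s|\langle y,\nu_h(s)\rangle|\le B\|y\|$ for every $y$.

Let $\bar\phi(s')=\sum_a\mu_{h+1}(a|s')\phi_{h+1}(s',a)$, and let $p(s''|x)$ be the two-step transition probability. Then
$$p(s''|x)\,g_V(x,s'')=\sum_{s'}\langle\phi_h(x),\nu_h(s')\rangle\,V(s')\,\langle\bar\phi(s'),\nu_{h+1}(s'')\rangle .$$
Take $x$ in the support of $d_h^\mu$. On the right side, first replace $\bar\phi$ by $R_{h+1}\bar\phi$, and then replace $\phi_h$ by $R_h\phi_h$. Bound both errors termwise, using $|V|\le H$. The two bounds do not depend on $V$, and their sums over $s''$ are at most $HB\tau$ and $2HB^2\tau$.

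What remains is $\phi_h(x)^TA_V\nu_{h+1}(s'')$, where
$$A_V=R_h\Big(\sum_{s'}\nu_h(s')V(s')\bar\phi(s')^T\Big)R_{h+1},\qquad\|A_V\|\le2BH.$$
These matrices lie in a space of dimension at most $16D^2$. So there are $V_1,\dots,V_N$, with $\ln N\lesssim D^2\iota$, such that each $A_V$ is within $H\tau/D$ of some $A_{V_i}$. Passing to $A_{V_i}$ costs at most $2(H\tau/D)\|R_{h+1}\nu_{h+1}(s'')\|$. Expanding in a basis of the range of $R_{h+1}$ shows that this sums over $s''$ to at most $8HB\tau$.

Add these bounds, divide by $p(s''|x)$, and truncate at $H$. This gives a single function $e(x,s'')\in[0,H]$ such that every $V$ has an $i$ with
$$|g_V-g_{V_i}|\le e,\qquad|P_h(V-V_i)(x)|\le\mathbb E[e\mid x]\lesssim HB^2\tau .$$
By Bernstein's inequality, replacing $V$ by $V_i$ in the statement costs
$$\lesssim\sqrt{D/K}\,(KHB^2\tau+H\iota)\lesssim HB^2D\iota .$$
For the functions $V_i$, condition on $(x_h^k)_k$ and apply Lemma A.2 with $t\asymp D^2\iota$. A union bound gives $\lesssim HD\sqrt\iota$. $\square$

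### B.2 Proof of Theorem 1

We establish $\mathcal E_h$ by backward induction. Lemma A.2 gives $\|Z_h(0)\|\lesssim\sqrt{D\iota}$, which settles $h=H$.

Let $h<H$ and $\tilde V=F_{h+1}(z_{h+1})$. On $\mathcal E_{h+1}$, Lemma A.5 and $\|G_h\|\le 2$ give
$$\|Z_h(\hat V_{h+1})-Z_h(\tilde V)\|\lesssim\sqrt K\,H\eta\lesssim H\sqrt{D\iota}.$$
In view of Lemma B.1, it remains to bound
$$S=\sum_ku_h^k\big(\tilde V(s_{h+1}^k)-g_{\tilde V}(x_h^k,s_{h+2}^k)\big).$$

Condition on all $x_h^k$, and on every episode from $s_{h+2}^k$ onward. This fixes $\hat V_{h+2}$, and the pairs $(x_{h+1}^k,r_{h+1}^k)$ remain independent. Because $\mu$ is Markov, the conditional mean of $V(s_{h+1}^k)$ is $g_V(x_h^k,s_{h+2}^k)$ for each fixed $V$.

The vector $z_{h+1}$ is now a constant plus $K$ independent terms, each of norm at most $H\sqrt{D/K}$. Changing or deleting one term moves $\tilde V$ by at most $\gamma=4H^2\sqrt{D/K}/\beta$. Let $\tilde V^{(k)}$ omit the $k$-th term, and put
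$$c_k=\tilde V^{(k)}(s_{h+1}^k)-g_{\tilde V^{(k)}}(x_h^k,s_{h+2}^k),\qquad S'=\sum_ku_h^kc_k.$$
Then $\|S-S'\|\lesssim\sqrt K\gamma\lesssim H$.

Let $\zeta$ be an independent standard Gaussian vector. With high probability, $\max_k|\langle\zeta,u_h^k\rangle|\lesssim\sqrt{D\iota/K}$. Given such a $\zeta$, apply Lemma A.4 to $\langle\zeta,u_h^k\rangle c_k$ with $p\asymp\iota$. With high probability,
$$|\langle\zeta,S'\rangle|\lesssim\sqrt{D\iota/K}\,\big(\iota^2K\gamma+H\sqrt{\iota K}\big)\lesssim H\sqrt D\,\iota .$$
Given the data, $|\langle\zeta,S'\rangle|\ge\|S'\|/2$ with probability at least $1/2$. So $\|S'\|\lesssim H\sqrt D\,\iota$, with at most twice the failure probability.

Altogether $\|Z_h(\hat V_{h+1})\|\lesssim HB^2D\iota$, which gives $\mathcal E_h$. Lemma A.5 completes the proof. $\square$

## Appendix C  Proof of Theorem 2

### C.1 Preparation

Let $q=\lfloor(K/D)^{1/3}\rfloor$. We may assume $q\ge c_2\iota$ for a large constant $c_2$, since otherwise $\beta\ge\sqrt K$ and (1) is vacuous. For the analysis only, partition $[K]$ into $q$ blocks of size at most $2K/q$. Set
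$$J=\lfloor\log_2q\rfloor,\qquad\varepsilon_j=H2^{-j},\qquad W=H\iota^2\sqrt{Dq},\qquad\delta_0=e^{-c_3\iota},$$
where $c_3$ is a large constant. Note that $Dq^3\le K\le8Dq^3$ and $\beta\ge c(BH+W)$.

Write $X$ for the dataset. For $0\le j\le J$, let $Y_j(X)$ list the coordinates of $(I-L_{h,j})z_h$ in a fixed eigenbasis, for all $h$, rounded to multiples of $1/K$. We have $\|\Pi_h\Sigma_h^{1/2}\theta\|^2\le K\,\mathbb E\langle\phi_h,\theta\rangle^2$, so $\|z_h\|\le3HK$. Hence $Y_j$ takes at most $N_j=\exp(\mathcal O(4^jD\iota))$ values, and $Y_0$ is constant.

A *$(T,j)$-twin* of $X$ is a dataset $X'$ drawn from the conditional law of $X$ given $Y_j(X)$ and the episodes outside block $T$. It has the same law as $X$.

**Lemma C.1.** *Starting from $X$, draw at most three datasets, each a twin of an earlier one at a level at most $j$. In the corresponding free experiment, redraw the same blocks independently, with no conditioning. An event of probability $p$ in the free experiment has probability at most $3\delta_0+(N_j/\delta_0)^3p$ in the twin experiment.*

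*Proof.* Relative to a free draw, a twin has density $1\{Y_j(X')=Y_j(X)\}/w$. Here $w$ is the probability of the realized value of $Y_j$, given the episodes outside $T$. Summing over values gives $\Pr(w<\delta_0/N_j)\le\delta_0$. Outside three such events, the joint density is at most $(N_j/\delta_0)^3$. $\square$

### C.2 Proof of Theorem 2

Let $p_h$ be the largest probability, over $T$ and $j\le J$, that a $(T,j)$-twin satisfies $\|\hat V_h(X)-\hat V_h(X')\|_\infty>\varepsilon_j$. Thus $p_{H+1}=0$. We show that
$$p_h+\Pr(\mathcal E_h^c)\lesssim K(p_{h+1}+\delta_0).\tag{2}$$
Since $\iota=H\ln(2HK/\delta)$, iterating (2) and applying Lemma A.5 proves the theorem.

Below we discard $\mathcal O(K)$ events, each of probability $\mathcal O(p_{h+1}+\delta_0)$. Write $V=\hat V_{h+1}(X)$, $L_j=L_{h,j}$, and
$$\partial_T(f)=\sum_{k\in T}u_h^k\big(f(s_{h+1}^k)-P_hf(x_h^k)\big).$$

**Step 1: one increment.** Let $M=\sum_{k\in T}L_ju_h^k(u_h^k)^TL_j$. Then $\mathrm{tr}M\le2D/q$, and Lemma A.3 gives
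$$\|M\|\lesssim4^{-j}/q+D\iota/K\lesssim4^{-j}\iota/q .$$
Let $i\ge j$. Suppose that $f$ is computed from at most three twins of level at most $i+1$. Suppose also that, in the free experiment, $f$ is independent of block $T$ of $X$. Apply Lemma A.2 in the free experiment with $t\asymp4^iD\iota$, and transfer the result by Lemma C.1. Except with probability $\mathcal O(\delta_0)$, if $\|f\|_\infty\le3\varepsilon_i$ then
$$\|L_j\partial_T(f)\|\lesssim\varepsilon_i\sqrt{D/q}\,(1+2^{i-j}\iota)\lesssim\varepsilon_j\iota\sqrt{D/q}.\tag{3}$$

**Step 2: chaining.** Let $U_i$ be $\hat V_{h+1}$ computed on a $(T,i)$-twin. Draw these twins independently given $X$. We have $\|V-U_i\|_\infty\le\varepsilon_i$ and
$$V-U_j=(V-U_J)+\sum_{j\le i<J}(U_{i+1}-U_i).$$
There are $\mathcal O(\iota)$ increments, and (3) bounds each of them. For the first term,
$$\|L_j\partial_T(V-U_J)\|\le2\varepsilon_J\sqrt{|T|\,\|M\|}\lesssim\varepsilon_j\sqrt{D\iota/q},$$
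because $\varepsilon_J\le2H/q$ and $K\le8Dq^3$. Therefore
$$\|L_j\partial_T(V-U_j)\|\lesssim2^{-j}W/q.\tag{4}$$

**Step 3: the event $\mathcal E_h$.** The function $U_0$ is independent of block $T$. Lemma A.2, together with (4) at $j=0$, gives
$$\|Z_{h,T}(V)\|\lesssim W/q.\tag{5}$$
Summing over blocks gives $\|Z_h(V)\|\lesssim W$. So $\mathcal E_h$ holds.

**Step 4: twins stay close.** The case $j=0$ is trivial. Let $X'$ be a $(T,j)$-twin with $j\ge1$, and use primes for its quantities. Step 3 applies to $X'$ as well, and $\|V-V'\|_\infty\le\varepsilon_j$.

For a block $\tilde T\ne T$, let $U$ and $U'$ be $\hat V_{h+1}$ computed on $(\tilde T,j)$-twins of $X$ and of $X'$. Write
$$V-V'=(V-U)+(U-U')+(U'-V').$$
Bound (4) applies to the two outer terms. The middle term has supremum norm at most $3\varepsilon_j$, and in the free experiment it is independent of block $\tilde T$. So (3) applies to it. Hence $\|L_j\partial_{\tilde T}(V-V')\|\lesssim2^{-j}W/q$.

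For block $T$ itself, use (5) for both datasets, and note that $1/q\le2^{-j}$. Summing over blocks gives
$$\|L_j(Z_h(V)-Z_h'(V'))\|\lesssim2^{-j}W.$$

Two parts of $z_h-z_h'$ remain. First, $\|L_j\Pi_h\Sigma_h^{1/2}\|\le2\cdot4^{-j}$, so the terms involving $\theta_h$ contribute at most $4\cdot4^{-j}BH$ on the range of $L_j$. Second, $Y_j(X)=Y_j(X')$, so $\|(I-L_j)(z_h-z_h')\|\le\sqrt{4^jD}/K\le2^{-j}$.

Thus $\|z_h-z_h'\|\le2^{-j}\beta/4$. By Lemma A.5,
$$\|\hat V_h(X)-\hat V_h(X')\|_\infty\le6H\eta+\varepsilon_j/2\le\varepsilon_j,$$
since $\eta\le c_1q^{-1}\sqrt{\iota/q}\le2^{-j}/12$. This proves (2). $\square$

## Appendix D  Proof of Theorem 3

### D.1 Large Confidence Parameters

**Lemma D.1.** *Let $\beta\ge1$. There is a two-armed bandit with $B\le2$ and $D,C_\pi\le5$ on which, with probability tending to one, $\mathrm{SubOpt}_\pi(\hat\pi)\ge\frac12\min\{1,\beta/\sqrt K\}$.*

*Proof.* Use orthonormal features and deterministic rewards. Log arms 1 and 2 with probabilities $1/5$ and $4/5$. Put $x=\beta/\sqrt K$.

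If $x\le1/4$, take rewards $1$ and $1-x/2$. The indices are $1-(\sqrt5+o(1))x$ and $1-(\frac{1+\sqrt5}2+o(1))x>0$. So arm 2 is chosen.

If $x>1/4$, take rewards $1/2$ and $0$. Both indices are negative, and we order the arms so that the tie goes to arm 2. $\square$

This settles the case $\beta>K^{1/8-\epsilon}$. From now on $\beta\le K^{1/8-\epsilon}$.

### D.2 The Instance

Fix $H\ge3$ with $\frac98(\frac23)^{H-2}\le\epsilon/2$. In the rest of this appendix, constants may depend on $\epsilon$, and $o(1)$ means $\mathcal O(K^{-a})$ for some $a>0$.

**Parameters.** Let $b=1+\beta$, $\alpha=1/(8H)$, $\kappa=\alpha/b$, and $y_h=5\alpha(H-h+1)$. Set $t_H=\kappa K^{-1/8}$ and $m_H=1$. Going backward, define
$$\rho_h=\frac{\alpha t_hm_h}{20K}\qquad(2\le h\le H),$$
$$t_h=\frac\kappa2,\qquad m_h=\Big\lfloor\frac{K\rho_{h+1}^{2/3}}{\ln K}\Big\rfloor,\qquad n_h=\lceil50\,m_h\ln K\rceil\qquad(2\le h<H).$$
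By induction, $b^3\rho_h=\tilde\Theta\big((b^2K^{-9/8})^{(2/3)^{H-h}}\big)$. It follows that $\rho_h=o(1)$, and that
$$m_h=\tilde\Omega(K^{1/6}),\ \ n_h/K=o(1)\ \ (h<H),\qquad\rho_2=\tilde\Omega(K^{-\epsilon/2}b^{-3}),\qquad b/\sqrt K=o(\rho_2).\tag{6}$$
Put $p_0=1/(6(H-1))$ and, for $h<H$,
$$A_h=p_0\rho_{h+1}\sqrt{K/n_h}=\Theta(m_h\ln K/K).$$

**States.** All vectors $e_\bullet$ below are orthonormal. The initial state is uniform on $\{\text{start},\text{gold},\text{dead}\}$. The states gold and dead are absorbing. Each has one action, with feature $e_{\rm g}$ or $e_{\rm d}$. Their rewards are zero, except that gold pays $1$ at step $H$. At steps $h\ge2$ there are also *labels* $\ell\in[K^3]$.

At start there are two actions, each with its own basis vector as feature. *Lure* pays $0$ and leads to a uniform label. *Safe* pays $v^*+\rho_2/(2H)$ and leads to dead, where
$$v^*=y_2-\beta\kappa+\alpha t_2p_0/2+t_2A_2 .$$

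**Logged actions.** A *record* is a tuple $\omega=(j,i,\sigma,\ell)$ in $\Omega=[H]\times[K]\times\{\pm1\}\times[K^3]$. At a label, each of the following actions leads to a fresh uniform label.

| Action | Feature | Reward |
|---|---|---|
| idle | $e_{\rm idle}$ | $0$ |
| write$(i,\sigma)$, for $i\in[n_h]$, $h<H$ | $e_{\rm w}+\sigma K^{-1/2}e_i$ | $0$ |
| report$(\omega)$ | $e_{\rm r}+K^{-1/2}e_\omega$ | $0$ or $2\alpha$, by a fair coin |

**Behavior policy.** At start it chooses uniformly. After lure, it draws a uniform *class* $j\in[H-1]$ and proceeds as follows.

- It idles at steps $2\le h<j$.
- If $j\ge2$, it plays write$(i,\sigma)$ at step $j$, with $(i,\sigma)$ uniform. If $j=1$, it sets $(i,\sigma)=(1,1)$.
- It plays report$(j,i,\sigma,s_{j+1})$ at all steps $h>j$.

Each class has probability $p_0$. Let $E_h$ be the set of records reported at step $h$. Then $E_{h-1}$ consists of the records in $E_h$ of class less than $h-1$.

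**Hashes.** For $2\le h<H$, choose $\chi_h(E)\in\{\pm1\}^{n_h}$ for every $E\subseteq\Omega$, so that
$$\langle\chi_h(E),\chi_h(E')\rangle\le n_h/2\quad\text{whenever }0<|E\triangle E'|<m_h .$$
This can be done greedily. A set has at most $K^{5m_h}$ such neighbors, and each neighbor excludes at most a fraction $e^{-n_h/8}$ of the sign vectors.

Define signs $f_h(\ell,E)$ as follows. Let $f_2(\ell,E)=1$ if $(1,1,1,\ell)\in E$, and $-1$ otherwise. For $h\ge3$, if $E$ contains exactly one record of the form $(h-1,i,\sigma,\ell)$, let
$$f_h(\ell,E)=\sigma\cdot\chi_{h-1}\big(\{\omega\in E:\omega\text{ has class}<h-1\}\big)_i.$$
Otherwise let $f_h(\ell,E)=1$.

**Unlogged actions.** At label $\ell$ there is an action guess$(E,\varsigma)$ for each $E\subseteq\Omega$ with $|E|\le K$ and each $\varsigma\in\{\pm1\}^E$. Its feature is $ye_{\rm g}+(1-y)e_{\rm d}+\psi$, where
$$y=y_h-\frac{\alpha t_h|E|}{2K}+\rho_hf_h(\ell,E),$$
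$$\psi=\frac{t_h}{\sqrt K}\sum_{\omega\in E}\varsigma_\omega e_\omega+\frac{t_h}{\sqrt{n_h}}\sum_i\chi_h(E)_ie_i+p\,e_{\rm pad}.$$
The middle sum is absent for $h=H$, and $p\ge0$ is chosen so that $\|\psi\|=\kappa$. At step 2 each label also has an action *quit*, with feature $v^*e_{\rm g}+(1-v^*)e_{\rm d}$.

**The claimed constants.** The coordinates $e_i$, $e_\omega$ and $e_{\rm pad}$ carry no reward and no transition mass. This determines the rewards and transitions of the unlogged actions. Each step has at most five other coordinates, so $B\le3$. The logged Gram matrix has trace at most $1$ outside those five, so $\tilde d=\mathcal O(1)$.

Each type of action logged at a step has probability at least $p_0$. Its mean feature $\bar\phi$ therefore satisfies $\Sigma_h\succeq Kp_0\bar\phi\bar\phi^T$. Its features lie within $2K^{-1/2}$ of $\bar\phi$. Thus $D\le(p_0^{-1/2}+2)^2=\mathcal O(H)$. The comparator $\pi$ plays safe, and $C_\pi\le2$.

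### D.3 Value Iteration Decodes the Dataset

With probability tending to one, the following hold at every step.

- All logged labels are distinct.
- The frequencies of the action types and classes, and the average of the coins, are within $\tilde{\mathcal O}(K^{-1/2})$ of their means.
- Each $i\in[n_h]$ is written $N_i=(1+o(1))p_0K/n_h$ times.
- The vector $\xi=K^{-1/2}\sum_{k\text{ writes}}\sigma_ke_{i_k}$ has norm at most $\ln K$. This follows from $\mathbb E\|\xi\|^2\le1$.

We work on this event.

**Lemma D.2.** *For $2\le h\le H$ there is $v_h$, with $|v_h-y_h|\le\alpha+o(1)$, such that the largest index at label $\ell$ among actions other than quit is*
$$v_h+\rho_h\big(f_h(\ell,E_h)+o(1)\big),$$
*uniformly in $\ell$. Moreover, $v_2=v^*+o(\rho_2)$.*

*Proof.* Use backward induction, with $v_{H+1}=\rho_{H+1}=0$. The displayed index lies in $(0,1)$, so it equals $\hat V_h(\ell)$ for $h\ge3$. Drop the subscript $h$ from $t,m,n,A,\chi,\hat\theta$.

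The regression decouples into the gold, dead, idle, write and report blocks. The gold coefficient is $g=1-\mathcal O(b/\sqrt K)$. The dead and pad coefficients are $0$.

*Report block.* The target for $\omega\in E_h$ is
$$Y_\omega=v_{h+1}+\alpha+\alpha\varsigma^*_\omega+\mathcal O(\rho_{h+1}),$$
where $\varsigma^*_\omega=\pm1$ is its coin. The normal equations are
$$(1+1/K)\,\hat\theta_\omega=K^{-1/2}(Y_\omega-\hat\theta_{\rm r}),\qquad(1+1/K)\,\hat\theta_{\rm r}=\sum_{\omega\in E_h}(Y_\omega-\hat\theta_{\rm r}).$$
So $\hat\theta_{\rm r}$ is the average target, up to $\mathcal O(1/K)$. Hence $\hat\theta_\omega=0$ for $\omega\notin E_h$, and
$$\hat\theta_\omega=K^{-1/2}\big(\alpha\varsigma^*_\omega+\mathcal O(\rho_{h+1})+\tilde{\mathcal O}(K^{-1/2})\big)\qquad(\omega\in E_h).\tag{7}$$

*Write block ($h<H$).* By induction and the definition of $f_{h+1}$, episode $k$ has target
$$v_{h+1}+\rho_{h+1}\big(\sigma_k\chi(E_h)_{i_k}+o(1)\big).$$
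Let $w=(\hat\theta_i)_{i\le n}$. Eliminating $\hat\theta_{\rm w}$ from the normal equations gives
$$Sw=\rho_{h+1}K^{-1/2}\Big(N_i\big(\chi(E_h)_i+o(1)\big)\Big)_i+\mathcal O(1/K+\rho_{h+1})\,\xi,$$
$$S=I+\mathrm{diag}(N_i/K)-\frac{\xi\xi^T}{1+\sum_iN_i}.$$
By (6), $\|S-I\|=o(1)$, and the last term in the first equation has norm $o(A)$. Hence
$$\big\|w-A\,\chi(E_h)/\sqrt n\big\|=o(A).\tag{8}$$

*Penalty of a guess.* On the coordinates $e_\omega$, the principal block of $\Lambda_h^{-1}$ is within $1/K$ of $I$. On the coordinates $e_i$ it is $S^{-1}$, which is within $\tilde{\mathcal O}(1/K)$ of a diagonal matrix. A diagonal quadratic form takes the same value on all sign vectors. Thus
$$\|\psi\|^2_{\Lambda_h^{-1}}=q_0+\tilde{\mathcal O}(t^2/K),$$
where $q_0$ is the same for all guesses. Here $q_0=\kappa^2-\mathcal O(t^2/n)$ for $h<H$, and $q_0=\kappa^2$ for $h=H$.

The error term changes the penalty by $\tilde{\mathcal O}(\beta t^2/(\kappa K))$. This is $o(\rho_h)$, because $\beta t/(\kappa m)=o(1)$ both for $h=H$ and for $h<H$. So guess$(E,\varsigma)$ has index
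$$\Psi(y)+\frac t{\sqrt K}\sum_{\omega\in E}\varsigma_\omega\hat\theta_\omega+\frac t{\sqrt n}\langle\chi(E),w\rangle+o(\rho_h),\tag{9}$$
where
$$\Psi(y)=gy-\beta\sqrt{\|ye_{\rm g}+(1-y)e_{\rm d}\|^2_{\Lambda_h^{-1}}+q_0},\qquad\Psi'(y)=1+\mathcal O(b/\sqrt K).$$

*The correct guess wins.* Compare a guess with $(E_h,\varsigma^*)$, ignoring for now the term $\rho_hf_h$ in $y$. By (7), wrong signs only lower the index. Omitting a true record loses $(\alpha-\alpha/2+o(1))t/K$. Including a false record loses $(\alpha/2+o(1))t/K$. There are two cases.

- If $|E\triangle E_h|\ge m$, these losses total at least $\alpha tm/(3K)$. By (8), the hash term gains at most $o(tA)=o(\rho_h)$.
- If $0<|E\triangle E_h|<m$, then by (8) the hash term loses at least $(1/2-o(1))tA$.

In both cases the net loss is at least $5\rho_h$. The term $\rho_hf_h$ recovers at most $3\rho_h$. So the best guess has $E=E_h$.

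Let $v_h$ be the sum of the first three terms of (9) at $(E_h,\varsigma^*)$, with $f_h$ replaced by $0$. Then the best guess has the claimed index. Also $|v_h-y_h|\le\alpha+o(1)$, because $\beta\kappa\le\alpha$ and $t\le\alpha/2$. Idle, write and report have index at most $v_{h+1}+\alpha+o(1)$. This is smaller than that of the best guess, because $y_h-y_{h+1}=5\alpha$.

*The value $v_2$.* Use (7), (8), and $|E_2|/K=p_0+\tilde{\mathcal O}(K^{-1/2})$. They give
$$|v_2-v^*|\le\tilde{\mathcal O}(b/\sqrt K)+\mathcal O(1/n_2+t_2\rho_3)+o(t_2A_2).$$
We have $1/n_2=\mathcal O(1/(K\rho_2))$ and $\rho_2=\tilde\Theta(t_2\rho_3^{2/3})=\tilde\Theta(t_2A_2)$. By (6), every term is $o(\rho_2)$. $\square$

### D.4 Proof of Theorem 3

Quit has true value $v^*$ and index $v^*+o(\rho_2)$. By Lemma D.2, $\hat V_2=v^*+\rho_2+o(\rho_2)$ at the labels logged by class 1. At every other label, $\hat\pi$ quits and $\hat V_2=v^*+o(\rho_2)$.

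Class 1 makes up a fraction $1/(H-1)+o(1)$ of the lure episodes. So lure has index $v^*+\rho_2/(H-1)+o(\rho_2)$. This exceeds the index of safe, and $\hat\pi$ plays lure.

A fresh label was logged by class 1 with probability at most $K^{-2}$. The true value of $\hat\pi$ at start is therefore at most $v^*+K^{-2}$. By (6), for large $K$,
$$\mathrm{SubOpt}_\pi(\hat\pi)\ge\frac13\Big(\frac{\rho_2}{2H}-K^{-2}\Big)\ge K^{-\epsilon}(1+\beta)^{-3}\ge K^{-3/8-\epsilon}.\qquad\square$$

## Appendix E  Proof of Theorem 4

If $\beta>\sqrt K/50$, use Lemma D.1. Otherwise take $H=2$ and a single initial state with two actions. *Lure* pays $0.5$ and leads to a uniform label in $[2K]$. *Safe* pays $0.3$ and leads to a hub state.

At step 2, *quit* is available at every label and pays $0.6$. *Cash* is available at the hub and pays $1$. These four actions have their own basis vectors as features. For each $E\subseteq[2K]$ there is also an action guess$(E)$, with feature $e_0+e_E$ and reward $1$. It is available at the hub and at the labels in $E$. Its reward is carried by $e_0$, so $B\le2$.

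Divide the episodes into three nearly equal groups. The first plays lure and then quit. Let $E^*$ be the set of labels that it visits. The second plays safe and then cash. The third plays safe and then guess$(E^*)$. The comparator plays safe and then cash, so it has value $1.3$ and $C_\pi\le4$.

For large $K$, the index of each logged action is within $0.04$ of its average target. The coefficient of $e_0$ is below $1/2$, so every guess other than guess$(E^*)$ has index below $1/2$. Hence $\hat V_2\ge0.96$ on $E^*$, and $\hat\pi$ quits at all other labels.

Lure then has index at least $1.42$, while safe has index at most $1.3$. So $\hat\pi$ plays lure. Its value is at most $0.5+0.6+0.4|E^*|/(2K)\le1.2$, and its sub-optimality is at least $0.1$. $\square$
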